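\documentclass{article}
\usepackage{geometry}
\usepackage[T1]{fontenc}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,bm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\KL}{{\rm D}_{\rm KL}}
\newcommand{\TV}{{\rm D}_{\rm TV}}
\newcommand{\HH}{{\rm D}_{\rm H}^2}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\wt}{\mathrm{wt}}
\newcommand{\dif}{\,\mathrm{d}}

\title{Topology-Free PAC-Bayesian Bounds for Graph Convolutional Networks of Any Depth on Inductive Node Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Graph convolutional networks (GCNs) are often asked to classify nodes that join a graph after training. The PAC-Bayesian bounds of Tang and Liu for this task cover one and two layers. They involve norms of the adjacency matrix, assume that new edges are independent of the node data, and are small only if the new node essentially copies an existing neighborhood. In this paper, we prove a bound for GCNs of any depth and for an arbitrary joint law of features, labels and edges, with the graph renormalized after the arrival. It contains no adjacency norm, degree or mixing matrix, and the law enters only through a discrepancy. This discrepancy is zero for every latent position random graph, so the generalization gap is of order $n^{-1/2}$ for every kernel and at every sparsity. At fixed depth, we give a matching lower bound. For the risk on a freshly drawn graph of average degree $\bar d\gtrsim\log n$, we improve the recent rate $\sqrt{\log n}/\min(\bar d,\sqrt n)$ of Keriven and Viegas to $\sqrt{\log n/n}$. Finally, in the protocol of Tang and Liu, which keeps the old aggregation coefficients frozen, we sharpen both of their bounds, extend them to any depth, and show that the one remaining topological term cannot be removed.
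\end{abstract}

\section{Introduction}

Graph neural networks \citep{Scarselli2009} compute the representation of a node by repeatedly combining its features with those of its neighbors. The graph convolutional network (GCN) of \citet{Kipf2017}, which does so with the symmetrically normalized adjacency matrix, is the standard example. In social networks and recommender systems the graph keeps growing, and a trained network must label nodes whose features and edges it has never seen. This task is known as inductive node classification \citep{Hamilton2017}.

Most generalization theory for node classification concerns the transductive problem, in which the graph is fixed and only the split into labeled and unlabeled nodes is random \citep{Esser2021,Tang2023}. Inductive analyses often recover independence by sampling independent neighborhoods \citep{Verma2019} or many independent graphs \citep{Vasileiou2025}. On one fixed graph with independent features, \citet{Chen2026} prove risk bounds that grow with the size of the receptive field. Two works are closest to ours. \citet{Tang2025} define the risk on a newly arriving node conditionally on the observed graph, and bound it for one-layer and two-layer GCNs with dependent, non-identically distributed nodes. They ask whether the adjacency norms in their bounds can be avoided, and whether the aggregation coefficients may depend on the features. \citet{Keriven2026} study the risk on a fresh latent position graph. For GCNs with random edges, under conditions on the kernel and with average degree $\bar d\gtrsim\log n$, their estimation error is of order $\sqrt{\log n}/\min(\bar d,\sqrt n)$.

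In this work, we show that generalization to a new node requires no condition on the topology. Consider a $K$-layer GCN whose layer norms and feature norm have product at most $b$, and an $L$-Lipschitz loss with values in $[0,M]$. For every latent position model, our main theorem bounds the generalization gap of every posterior $Q$ by
\begin{equation}\label{eq:intro}
18\sqrt{\frac{M\max\{(K+1)M,\,3KLb\}\,\big(\KL(Q\|P)+\log(1/\delta)+1\big)}{n}}.
\end{equation}
The kernel may depend on $n$, on the features and on the labels, and the graph may have hubs and isolated nodes. Dependent and non-stationary nodes add a discrepancy term. The proof has two parts. First, we view the empirical risk as a leave-one-out estimate and control its error by averaging martingales over a random arrival order. Second, we show that on every graph the total effect of all single-node deletions on a GCN output is bounded in mean square. We then prove a matching lower bound, improve the rate of \citet{Keriven2026} for their notion of risk, and strengthen both theorems of \citet{Tang2025} in their own protocol.

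Section~\ref{sec:pre} fixes the notation, the setting and the assumptions. Section~\ref{sec:main} states the results, and Section~\ref{sec:dis} discusses what remains open. All proofs are in the appendix.

\section{Preliminaries}\label{sec:pre}

\subsection{Notations of Probability Theory and Information Theory}

We write $[n]=\{1,\ldots,n\}$, $S_I=(S_i)_{i\in I}$, $I\setminus u=I\setminus\{u\}$ and $x_+=\max(x,0)$. The all-ones vector is $\one$. The norm $\|\cdot\|$ is Euclidean for vectors and spectral for matrices, $\|\cdot\|_{\rm F}$ is the Frobenius norm, and $\|\cdot\|_\infty$ is the largest absolute row sum. All measurable spaces are standard Borel. We use the total variation $\TV(\nu,\nu')=\sup_C|\nu(C)-\nu'(C)|$, the Kullback--Leibler divergence $\KL$, and the squared Hellinger distance
\[
\HH(\nu,\nu')=\int\big(\sqrt{\mathrm d\nu}-\sqrt{\mathrm d\nu'}\big)^2\le2\TV(\nu,\nu').
\]

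Throughout, $P$ is a data-independent prior on the parameter space $\mathcal W$, and $\delta\in(0,1)$. We use the following standard consequence of Markov's inequality and the Donsker--Varadhan formula \citep[see][]{Alquier2024}. If a random function $\Phi$ satisfies $\E e^{\Phi(w)}\le1$ for every $w$, then with probability at least $1-\delta$,
\begin{equation}\label{eq:dv}
\E_{W\sim Q}[\Phi(W)]\le\KL(Q\|P)+\log(1/\delta)\quad\text{for all }Q.
\end{equation}

\subsection{Notations of Graph Convolutional Networks and Problem Setting}

Let $\cG$ be a simple undirected graph on $[n]$ with adjacency matrix $A$. Node $i$ carries $S_i=(X_i,Y_i)$, a row vector of features and a label. Let $\bar A$ be either $A$ or $A$ with a self-loop added at every node. Our upper bounds hold for both choices. Put $D_v=\sum_j\bar A_{vj}$, and let $B(\cG)$ have entries $1/\sqrt{D_vD_j}$ where $\bar A_{vj}=1$ and zero elsewhere. Then $\|B(\cG)\|\le1$. For a nonnegative square matrix $B$ and parameters $w=(W_1,\ldots,W_K)$, the network is
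\[
H^0=X,\qquad H^k=\phi(BH^{k-1}W_k),\quad k\in[K].
\]
Its output at $v$ is the row $f_{w,v}(B)=H^K_v$, and we abbreviate $f_{w,v}(\cG)=f_{w,v}(B(\cG))$.

A node $n+1$ now arrives. With $\cD=\sigma(S_{[n]},A)$, the empirical risk, the expected risk and the generalization gap are, following \citet{Tang2025},
\[
\widehat R(w)=\frac1n\sum_{i=1}^n\ell(f_{w,i}(\cG),Y_i),\qquad
R(w)=\E\big[\ell(f_{w,n+1}(B^+),Y_{n+1})\,\big|\,\cD\big],\qquad \cE=R-\widehat R.
\]
There are two ways to choose the enlarged matrix $B^+$.
\begin{itemize}
\item In the \emph{renormalized protocol}, $B^+=B(\cG^+)$, where $\cG^+$ includes the new node and its edges. The GCN is simply run on the new graph.
\item In the \emph{frozen protocol} of \citet{Tang2025}, $B^+$ is $B(\cG)$ bordered symmetrically by a random vector $A_{n+1}\in\mathbb R_+^{n+1}$ of aggregation coefficients. The old coefficients do not change.
\end{itemize}

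\subsection{Assumptions}

The following assumptions are in force for all results on GCNs.
\begin{assumption}\label{as:net}
Features satisfy $\|x\|\le c_x$, and weights satisfy $\|W_k\|\le c_w$ for all $w\in\mathcal W$. The activation $\phi$ acts entrywise, is $L_\phi$-Lipschitz, and has $\phi(0)=0$. We set $b=c_x(c_wL_\phi)^K$.
\end{assumption}
\begin{assumption}\label{as:loss}
The loss takes values in $[0,M]$ and is $L$-Lipschitz in its first argument.
\end{assumption}
These are the conditions that \citet{Tang2025} place on the network and the loss, together with $\phi(0)=0$, which holds for their default ReLU. We drop their assumption $\|B(\cG)\|_{\rm F}\le c_a$.

\section{Main Results}\label{sec:main}

\subsection{PAC-Bayesian Bounds for Dependent and Non-Identically Distributed Data}\label{sec:abs}

Bounded differences fail once edges are random, since deleting the center of a star can change every prediction by a constant. We therefore fix a prediction and sum, over all other nodes, the effect of deleting that node. We first develop this idea without reference to graphs.

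Let $(\cF_I)_{I\subseteq[n]}$ be $\sigma$-fields that increase with $I$. Let $Z_1,\ldots,Z_n$ be random elements of a space $\mathcal Z$ equipped with measurable masks $z\mapsto z^I$, such that $Z_i^I$ is $\cF_{I\cup\{i\}}$-measurable for $i\notin I$. For graphs, the mask will hide the edges to nodes outside $I$. Let $\ell_w(z,I)\in[0,M]$ be the loss at $z$ when only the data in $I$ are available, and let $s(z,I)\in[0,\infty)$. Both are jointly measurable in their arguments and $\cF_I$, and are unchanged when $z$ is replaced by $z^J$ with $J\supseteq I$.

\begin{assumption}\label{as:sens}
There is a constant $a\ge1$ such that, for all $w$, $z$ and $I$,
\begin{align}
\sum_{u\in I}|\ell_w(z,I)-\ell_w(z,I\setminus u)|&\le aM\,s(z,I),\label{eq:c1}\\
\sum_{u\in I}\big(s(z,I)-s(z,I\setminus u)\big)_+&\le a\,s(z,I),\label{eq:c2}\\
\sum_{i\in I}s(Z_i,I\setminus i)^2&\le|I|.\label{eq:c3}
\end{align}
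\end{assumption}

Draw $i$ uniformly from $[n]$, draw $p\in[0,1]$ with density $ap^{a-1}$, and put each element of $[n]\setminus i$ into $I$ independently with probability $p$. We denote the average over this pair $(i,I)$ by $\langle\cdot\rangle_a$. Let $P_{i|I}$ be the law of $Z_i^I$ given $\cF_I$.

Test points are described by random probability measures $\nu_1,\ldots,\nu_n$ on $\mathcal Z$, which may depend on all the data. Their images under the masks are $\nu_i^I$. We call a constant $q\ge1$ \emph{admissible} if one of the following holds almost surely:
\begin{itemize}
\item[(A)] some random measure $\nu^*$ of total mass at most $q$ satisfies $\nu_i\le\nu^*$ for all $i$;
\item[(B)] $\ell_w(z,[n])=\ell_w(z,[n]\setminus i)$ for all $w$ and $i$, and $\nu_i$-almost all $z$.
\end{itemize}
In particular, $q=1$ is admissible when the $\nu_i$ coincide.

\begin{theorem}\label{thm:abs}
Suppose that Assumption~\ref{as:sens} holds and that $q$ is admissible. Let $\cD$ be a $\sigma$-field for which $\widehat R(w)=\frac1n\sum_i\ell_w(Z_i,[n]\setminus i)$ is measurable, and define
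\begin{equation}\label{eq:delta}
R_\nu(w)=\E\Big[\frac1n\sum_{i=1}^n\int\ell_w(z,[n])\dif\nu_i(z)\,\Big|\,\cD\Big],\qquad
\Delta=\E\Big[\big\langle\HH(\nu_i^I,P_{i|I})\big\rangle_a\,\Big|\,\cD\Big].
\end{equation}
With probability at least $1-\delta$, for all $Q$,
\[
\E_{W\sim Q}\big[R_\nu(W)-\widehat R(W)\big]\le18M\sqrt{\frac{a\,(\KL(Q\|P)+\log(1/\delta)+q)}{n}+\Delta}.
\]
\end{theorem}

If the data are i.i.d.\ and the loss ignores $I$, we may take $s=0$ and $a=q=1$. Then $\Delta=0$, and we recover the classical PAC-Bayesian rate. In general, $\Delta$ plays the role of the discrepancy of \citet{Kuznetsov2015}. It accounts for dependence and non-stationarity together, and no mixing matrix is needed.

Several ingredients have earlier sources. Second-moment bounds for leave-one-out estimates under average stability go back to \citet{Rogers1978} and \citet{Devroye1979}, but a bound in terms of $\KL$ requires exponential moments. The square-root dependence on sensitivity parallels the bound of \citet{Feldman2018}, which assumes uniform stability and i.i.d.\ data. Uniform stability fails here because of hubs. Averaging over orders inside an exponential moment is a device of \citet{Hoeffding1963}, martingale PAC-Bayesian bounds appear in \citet{Seldin2012}, and Eq.~\eqref{eq:c2} is a self-bounding condition in the spirit of \citet{Boucheron2000}. The interpolation identity that starts our proof is a weighted form of the Margulis--Russo formula, as in the representation of the Shapley value by \citet{Owen1972}.

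\subsection{Generalization Bounds for GCNs with Renormalized Coefficients}

The next proposition verifies Assumption~\ref{as:sens} on all graphs at once. Here $\cG-u$ is $\cG$ with node $u$ deleted and the degrees recomputed.

\begin{proposition}\label{pro:sens}
There is a function $\Lambda(v,\cG)\ge0$, depending only on $K$ and on the rooted graph, such that for every finite graph $\cG$ with node set $\mathcal V$, every $v\in\mathcal V$ and every $w\in\mathcal W$,
\begin{align}
\sum_{u\ne v}\|f_{w,v}(\cG)-f_{w,v}(\cG-u)\|&\le b\,\Lambda(v,\cG),\label{eq:s1}\\
\sum_{u\ne v}\big(\Lambda(v,\cG)-\Lambda(v,\cG-u)\big)_+&\le(K+1)\Lambda(v,\cG),\label{eq:s2}\\
\sum_{v\in\mathcal V}\Lambda(v,\cG)^2&\le9K^2|\mathcal V|.\label{eq:s3}
\end{align}
\end{proposition}

For $i\in[n+1]$, let $Z_i=(X_i,Y_i,(A_{ij})_{j\in[n]})$ record the data and the edges of node $i$. The mask $z^I$ sets the edge indicators outside $I$ to zero. Let $(\cF_I)$ be any increasing family such that $\cF_I$ contains $S_I$ and the edges within $I$. It may also contain latent variables. Let $\nu$ be the law of $Z_{n+1}$ given $\cF_{[n]}$. Our main result is the following.

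\begin{theorem}\label{thm:main}
Consider the renormalized protocol, with any depth $K$ and any joint law of the features, labels and edges of the $n+1$ nodes. Let
\[
a=\max\{K+1,\ 3KLb/M\}.
\]
Choose any test laws $\nu_1,\ldots,\nu_n$ with average $\bar\nu$ and an admissible $q$, and define $\Delta$ by Eq.~\eqref{eq:delta}. With probability at least $1-\delta$, for all $Q$,
\[
\E_{W\sim Q}[\cE(W)]\le18M\sqrt{\frac{a\,(\KL(Q\|P)+\log(1/\delta)+q)}{n}+\Delta}+M\,\E\big[\TV(\nu,\bar\nu)\,\big|\,\cD\big].
\]
In particular, the choice $\nu_i=\nu$ allows $q=1$ and removes the last term.
\end{theorem}

The discrepancy compares the mechanism that attaches the new node with the mechanism that attached the old ones. It does not compare realized neighborhoods, and for this reason it vanishes in a large class of models.

Let $\Theta_1,\ldots,\Theta_{n+1}$ be an arbitrary process with values in a set $[q]$ of regimes. It need not be stationary or mixing. Given this process, draw independent latent positions $V_i\sim\mu_{\Theta_i}$, and let $S_i$ be a fixed measurable function of $V_i$. Given all of these, join $i$ and $j$ independently with probability $\kappa(V_i,V_j)$, where $\kappa$ is any symmetric measurable kernel with values in $[0,1]$. All ingredients may depend on $n$. Since $V_i$ can include $S_i$, the edges may depend on features and labels.

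\begin{corollary}\label{cor:lpm}
In this model, let $\widehat\pi_n$ be the empirical distribution of $\Theta_1,\ldots,\Theta_n$. With probability at least $1-\delta$, for all $Q$,
\[
\E_{W\sim Q}[\cE(W)]\le18M\sqrt{\frac{a\,(\KL(Q\|P)+\log(1/\delta)+q)}{n}}+M\,\E\big[\TV(P_{\Theta_{n+1}|\Theta_{[n]}},\widehat\pi_n)\,\big|\,\cD\big].
\]
For latent position models, that is, for $q=1$, the right-hand side equals Eq.~\eqref{eq:intro}.
\end{corollary}

The case $q=1$ includes graphons, contextual block models of bounded average degree, random geometric graphs, and inhomogeneous graphs with heavy-tailed degrees. Applying the corollary to the loss $M-\ell$ bounds the gap from below as well.

For $q>1$ the last term is needed even without a graph. If $q=2$, $Y_i=\Theta_i$, and the loss is $M$ times the indicator of one label, then this term equals $|\cE|$. For an irreducible finite-state Markov chain $S_i=\Theta_i$ with stationary law $\pi$, it equals $M\,\TV(P_{S_{n+1}|S_n},\pi)+o(1)$ almost surely. Corollary~3.1 of \citet{Tang2025}, stated for their edge model, has this term and two more that do not vanish.

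Next we show that Eq.~\eqref{eq:intro} is sharp, including its square-root dependence on the Lipschitz constant.

\begin{proposition}\label{pro:low}
There is an absolute constant $k_0$ with the following property. Let $K\ge1$, $M>0$, and $n=km$ with integers $k\ge k_0$ and $m\ge1$. There are a latent position model, a class of $K$-layer ReLU GCNs with self-loops and $b=1$, a loss with $L=kM$, and a prior $P$ such that, for every $r\in(0,m]$, some data-dependent $Q$ has $\KL(Q\|P)\le r$ and
\[
\mathbb P\left(\E_{W\sim Q}[\cE(W)]\ge\frac1{40}\sqrt{\frac{MLb\,r}{n}}\right)\ge\frac1{40}.
\]
\end{proposition}

For $r\ge1$ and a fixed $\delta<1/40$, the two bounds differ by a factor $\mathcal O(\sqrt K)$.

\citet{Keriven2026} consider a different quantity, the risk $\bar R(w)=\E\widehat R(w)$ on an independently drawn graph. For this risk some condition on the kernel is necessary. If each node is a universal hub with probability $1/n$, then $\widehat R$ can fluctuate by a constant according to whether a hub is present. Under a degree condition we again obtain the rate $n^{-1/2}$.

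\begin{proposition}\label{pro:fresh}
Let $q=1$ and $\kappa\le\bar d/n$, where $\bar d\ge1$. Fix $D_0\ge1$, and let $p_0$ be the probability that $0<D_v<D_0$ for some $v\in[n]$. There is an absolute constant $C$ such that, with probability at least $1-\delta-p_0$, for all $Q$,
\[
\big|\E_{W\sim Q}[\bar R(W)-\widehat R(W)]\big|\le C\Big(M+\frac{KLb\,\bar d}{D_0}\Big)\sqrt{\frac{\KL(Q\|P)+\log(2/\delta)}{n}}+Mp_0.
\]
The choice $D_0=1$ gives $p_0=0$. If $n\ge2$, $\inf_v\int\kappa(v,\cdot)\dif\mu_1\ge c\bar d/n$ and $c\bar d\ge32\log n$, then the choice $D_0=c\bar d/4$ gives $\bar d/D_0=4/c$ and $p_0\le1/n$.
\end{proposition}

For a fixed architecture, $\widehat R$ and $\bar R$ are Lipschitz in $w$ uniformly over graphs, because $\one^\top B(\cG)^K\one\le n$. Taking $P$ uniform on a $1/n$-net of $\mathcal W$ therefore gives
\[
\sup_{w}|\bar R(w)-\widehat R(w)|=\mathcal O\big(\sqrt{\log n/n}\big)
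\]
with high probability in the second case, and also when $\bar d$ is bounded. The earlier rate $\sqrt{\log n}/\min(\bar d,\sqrt n)$ matches this only for $\bar d\gtrsim\sqrt n$, and it is $1/\sqrt{\log n}$ at logarithmic degree.

\subsection{Generalization Bounds for GCNs with Frozen Coefficients}

We now turn to the setting of \citet{Tang2025}. As in their proofs, the graph is held fixed and all laws are conditional on it. Write $B=B(\cG)$. As in their Assumption~3.1, the new coefficients $A_{n+1}$ are independent of $S_{[n+1]}$.

We recall their quantities. The matrix $\bm\Gamma$ is upper triangular with unit diagonal. For $i<j$, $\Gamma_{ij}$ is the supremum of the total variation between the laws of $(S_j,\ldots,S_n)$ given two values of $S_{[i]}$ that differ only in coordinate $i$. The strictly upper triangular matrix $\widetilde{\bm\Gamma}$ is defined in the same way, with $S_{[j-1]}$ in place of $S_{[i]}$. Let $B^{(i)}$ be the bordered matrix in which the new node is a \emph{twin} of node $i$: its coefficients are $B_{ij}$ at $j\in[n]\setminus i$, zero at $i$, and $B_{ii}$ at itself. Let $Q_{\rm tw}$ be the law of these coefficients for a uniformly random $i$. Set
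\begin{gather*}
T_1=\frac1n\sum_{i=1}^n\TV\big(P_{S_{n+1}|S_{[n]}},P_{S_i|S_{[i-1]}}\big),\qquad T_3=\TV(P_{A_{n+1}},Q_{\rm tw}),\\
T_2=\frac1n\sum_{i=1}^n\E\,\TV\big(P_{S_i|S_{[i-1]}}\otimes P_{S_{i+1},\ldots,S_n|S_{[i-1]}},\,P_{S_i,\ldots,S_n|S_{[i-1]}}\big).
\end{gather*}
We also define
\[
\tau_K=\frac1n\sum_{i=1}^n\Big[\big((B^{(i)})^K\one\big)_{n+1}-(B^K\one)_i\Big].
\]

\begin{theorem}\label{thm:frozen}
For every graph and every depth $K$, each of the following bounds holds with probability at least $1-\delta$, for all $Q$:
\begin{align}
\E_{W\sim Q}[\cE(W)]&\le\big(4Lb+M+M\|\widetilde{\bm\Gamma}\|_\infty\big)\|\bm\Gamma\|\sqrt{\frac{\KL(Q\|P)+\log(\sqrt{2n}/\delta)}{2n-1}}\notag\\
&\qquad+M(T_1+T_2+T_3)+Lb\,\tau_K,\label{eq:fa}\\
\E_{W\sim Q}[\cE(W)]&\le18M\sqrt{\frac{a_0(\KL(Q\|P)+\log(1/\delta)+1)}{n}+\Delta_S}+MT_3+Lb\,\tau_K.\label{eq:fb}
\end{align}
Here $a_0=\max\{1,Lb/M\}$ and $\Delta_S=\langle\HH(P_{S_{n+1}|S_{[n]}},P_{S_i|S_I})\rangle_{a_0}$. Moreover,
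\begin{equation}\label{eq:tau}
\tau_1=0,\qquad\tau_2=\frac1n\sum_{i\ne j}B_{ij}^2\le\frac{\|B\|_{\rm F}^2}{n},\qquad\tau_K\le(K-1)2^{K/2}\sqrt{\tau_2}.
\end{equation}
\end{theorem}

For $K\in\{1,2\}$, Theorems~3.3 and~3.4 of \citet{Tang2025} have the same additive terms as Eq.~\eqref{eq:fa}. In place of our first factor, their proofs give
\[
3\big(2Lb\,c_a^K+M\max(1,\|\widetilde{\bm\Gamma}\|_\infty)\big),\qquad c_a\ge\|B\|_{\rm F}\ge1,
\]
and they use a R\'enyi divergence ${\rm D}_\alpha$, which is at least $\KL$ for $\alpha>1$. Thus Eq.~\eqref{eq:fa} is strictly smaller for every graph, every law and every $\alpha>1$. On graphs of bounded degree $c_a$ has order $\sqrt n$, so the gain is a factor of order $n^{K/2}$. We make no claim for $\alpha<1$, where the Jensen step in their proof changes direction because $\alpha/(\alpha-1)<0$. Eq.~\eqref{eq:fb} also removes both mixing matrices and the factor $\log n$, and replaces $Lb$ by $\sqrt{MLb}$ in the sampling term.

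The term $\|B\|_{\rm F}^2/n$ cannot be removed in this protocol. Take $K=2$, a $D$-regular graph without self-loops, the ReLU activation, constant labels, and scalar features and weights equal to $1$. Let $\ell(\hat y,y)=\min(|\hat y|,2)$ and $P_{A_{n+1}}=Q_{\rm tw}$. Every old node has output $1$, while a twin has output $1+1/D$. Hence
\[
\cE=\frac1D=\frac{Lb\,\|B\|_{\rm F}^2}{n},
\]
although $T_1=T_2=T_3=0$ and there is only one hypothesis.

The term $T_3$ is also restrictive. For an Erd\H os--R\'enyi graph with edge probability $p\in[2\log n/n,1/2]$, the new node copies an old neighborhood with probability at most $n(1-p)^n\le1/n$, so $T_3\ge1-1/n$. Corollary~\ref{cor:lpm} contains neither term.

\section{Discussion and Conclusion}\label{sec:dis}

We have shown that a GCN of any depth generalizes to a new node at the rate $n^{-1/2}$ on every latent position graph, and that more general laws cost an explicit discrepancy. This answers the question of \citet{Tang2025} about adjacency norms. They can always be removed from the sampling term, they disappear entirely under renormalization, and the additive Frobenius term is unavoidable with frozen coefficients. Several questions remain.
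\begin{itemize}
\item \textbf{Architectures.} Our edges may depend on the features, but our coefficients are determined by the degrees. Theorem~\ref{thm:abs} applies to any architecture satisfying Assumption~\ref{as:sens}, which we have verified only for GCNs.
\item \textbf{Data dependencies.} The discrepancy need not vanish when the age of a node affects its edges, as in preferential attachment. A reweighted empirical risk may be more suitable there.
\item \textbf{Sharpness.} We do not know whether the factor $\sqrt K$ in Eq.~\eqref{eq:intro} is necessary. For $1\ll\bar d\ll\log n$, Proposition~\ref{pro:fresh} loses a factor $\bar d$, whereas Corollary~\ref{cor:lpm} loses nothing.
\end{itemize}

\appendix
\section{Proofs}

\subsection{Proof of Theorem~\ref{thm:abs}}

By scaling, assume $M=1$. We write $\langle\cdot\rangle$ for $\langle\cdot\rangle_a$, and we fix $w$ until the last step.

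\paragraph{Step 1: interpolation.}
For a set function $g$, let $\mathsf Ng(I)=\sum_{u\in I}(g(I)-g(I\setminus u))$. Fix $i$, let $I_p$ contain each element of $[n]\setminus i$ independently with probability $p$, and put $G(p)=\E g(I_p)$. Differentiating this polynomial gives
\[
pG'(p)=p\sum_{u\ne i}\E\big[g(I_p\cup\{u\})-g(I_p\setminus u)\big]=\E\,\mathsf Ng(I_p).
\]
Hence $(p^aG)'=ap^{a-1}\E(g+a^{-1}\mathsf Ng)(I_p)$. Integrating over $[0,1]$ and averaging over $i$, we obtain for any set functions $g_1,\ldots,g_n$ that
\begin{equation}\label{eq:id}
\frac1n\sum_{i=1}^ng_i([n]\setminus i)=\big\langle(g_i+a^{-1}\mathsf Ng_i)(I)\big\rangle.
\end{equation}
Now let $J_p$ be a $p$-random subset of $[n]$, with the data held fixed. The event $i\in J_p$ is independent of $J_p\setminus i$, so Eq.~\eqref{eq:c3} gives
\[
p\sum_i\E\,s(Z_i,J_p\setminus i)^2=\E\sum_{i\in J_p}s(Z_i,J_p\setminus i)^2\le np.
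\]
Consequently, for every realization of the data,
\begin{equation}\label{eq:mom}
\langle s(Z_i,I)^2\rangle\le1,\qquad\langle s(Z_i,I)\rangle\le1.
\end{equation}

\paragraph{Step 2: truncation.}
Fix $t\in(0,1/24]$ and let $\eta=6t$. As functions of $(z,I)$, define
\[
\psi=\frac1{1+\eta s},\qquad\ell^*=1-\psi(1-\ell),\qquad g=\ell+a^{-1}\mathsf N\ell,\qquad h=\psi g+2(1-\psi).
\]
Then $\ell\le\ell^*$ and $1-\psi=\eta s\psi$. By Eq.~\eqref{eq:c1}, $-s\le g\le1+s$. Let a subscript $u$ denote evaluation at $I\setminus u$. Since $\psi_u-\psi=\eta\psi\psi_u(s-s_u)$,
\[
\ell^*-\ell^*_u=\psi(\ell-\ell_u)+(\psi_u-\psi)(1-\ell_u)\le\psi(\ell-\ell_u)+\eta\psi(s-s_u)_+.
\]
Summing over $u\in I$ and using Eqs.~\eqref{eq:c1} and~\eqref{eq:c2}, we get
\begin{equation}\label{eq:trunc}
\ell^*+a^{-1}\mathsf N\ell^*\le h,\qquad\sum_{u\in I}(\ell^*-\ell^*_u)_+\le a\psi s+a(1-\psi)\le a\Big(\frac1\eta+1\Big)\le\frac a{4t}.
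\end{equation}
We also have $|h|\le2+\min(s,1/\eta)$, so $|th|\le1/4$, and $h-g=(1-\psi)(2-g)\le\eta s(2+s)$. By Eq.~\eqref{eq:id}, $\langle g(Z_i,I)\rangle=\widehat R(w)$. Together with Eq.~\eqref{eq:mom}, this yields
\begin{equation}\label{eq:emp}
\langle h(Z_i,I)\rangle\le\widehat R(w)+18t,\qquad\langle h(Z_i,I)^2\rangle\le9.
\end{equation}

\paragraph{Step 3: the test risk.}
Let $R_0$ and $\Delta_0$ be the quantities inside the conditional expectations in Eq.~\eqref{eq:delta}. We claim that
\[
R_0\le\frac1n\sum_i\int\ell^*(z,[n]\setminus i)\dif\nu_i(z)+\frac{aq}{4tn}.
\]
In case (B) this follows from $\ell\le\ell^*$. In case (A), use $\ell\le\ell^*$ at $I=[n]$, and note that Eq.~\eqref{eq:trunc} gives
\[
\sum_i\int(\ell^*-\ell^*_i)\dif\nu_i\le\int\sum_i(\ell^*-\ell^*_i)_+\dif\nu^*\le\frac{aq}{4t}.
\]
By the claim and Eqs.~\eqref{eq:id} and~\eqref{eq:trunc}, $R_0\le\langle\int h(\cdot,I)\dif\nu_i^I\rangle+aq/(4tn)$. We may insert the mask because $h(z,I)=h(z^I,I)$.

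For probability measures $\nu,\nu'$ and a function $x$ with $|x|\le1/4$, integrating the inequality $2\sqrt{\mathrm d\nu\,\mathrm d\nu'}\le(1-x)\,\mathrm d\nu+(1-x)^{-1}\mathrm d\nu'$ gives
\[
\int x\dif\nu\le\int\frac x{1-x}\dif\nu'+\HH(\nu,\nu').
\]
With $y=th/(1-th)\le1/3$, we conclude that
\begin{equation}\label{eq:test}
tR_0\le\Big\langle\int y(\cdot,I)\dif P_{i|I}\Big\rangle+\Delta_0+\frac{aq}{4n}.
\end{equation}

\paragraph{Step 4: a supermartingale in random order.}
Let $U_1,\ldots,U_n$ be independent uniform variables on $[0,1]$, independent of everything else, and let $I_i=\{j:U_j<U_i\}$. Given $U_i=p$, the set $I_i$ is a $p$-random subset of $[n]\setminus i$. Hence, for any set functions $g_i$,
\begin{equation}\label{eq:order}
\E_U\sum_iU_i^{a-1}g_i(I_i)=\frac na\langle g_i(I)\rangle.
\end{equation}
Fix $U$ and consider the positive factors
\[
\big(1-U_i^{a-1}y(Z_i,I_i)\big)\exp\Big\{U_i^{a-1}\int y(\cdot,I_i)\dif P_{i|I_i}\Big\}.
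\]
The $i$-th factor is $\cF_{I_i\cup\{i\}}$-measurable. Its conditional mean given $\cF_{I_i}$ has the form $(1-c)e^c\le1$. Revealing the indices in increasing order of $U_i$ shows that the product has mean at most $1$.

By concavity, $\log(1-U_i^{a-1}y)\ge U_i^{a-1}\log(1-y)$. For $x=th\in[-1/4,1/4]$,
\[
-\log(1-y)=\log\frac{1-x}{1-2x}=\sum_{k\ge1}\frac{2^k-1}{k}x^k\le x+16\Big(\log\frac32-\frac14\Big)x^2\le x+\frac52x^2.
\]
Therefore, for almost every $U$,
\[
\E\exp\Big\{\sum_iU_i^{a-1}\Big(\int y(\cdot,I_i)\dif P_{i|I_i}-th(Z_i,I_i)-\tfrac52t^2h(Z_i,I_i)^2\Big)\Big\}\le1.
\]
Average over $U$ and move this average into the exponent by Jensen's inequality. Eqs.~\eqref{eq:emp}, \eqref{eq:test} and~\eqref{eq:order} then give
\begin{equation}\label{eq:mgf}
\E\exp\Big\{\frac na\Big(t\big(R_0-\widehat R(w)\big)-\Delta_0-\frac{81}2t^2\Big)-\frac q4\Big\}\le1.
\end{equation}
By Jensen's inequality conditionally on $\cD$, the same holds with $R_\nu(w)$ and $\Delta$ in place of $R_0$ and $\Delta_0$.

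\paragraph{Step 5: the choice of $t$.}
For integers $k\ge1$, let $t_k=\frac15\sqrt{ak/n}$. For each $k$ with $t_k\le1/24$, apply Eq.~\eqref{eq:dv} with failure probability $2^{-k}\delta$. With probability at least $1-\delta$, for all such $k$ and all $Q$,
\[
t_k\,\E_Q[R_\nu-\widehat R]\le\frac an\Big(\KL(Q\|P)+\log\frac1\delta+k\log2+\frac q4\Big)+\Delta+\frac{81}2t_k^2.
\]
Given $Q$ with finite divergence, take
\[
k=\big\lfloor\KL(Q\|P)+\log(1/\delta)+q+n\Delta/a\big\rfloor\ge1.
\]
Since $q\ge1$, the right-hand side is at most $\frac an(k+\frac14+k\log2)+\frac{81}2t_k^2\le90t_k^2$. Thus $\E_Q[R_\nu-\widehat R]\le90t_k=18\sqrt{ak/n}$. If $t_k>1/24$, this inequality holds trivially, because its left-hand side is at most $1$. The theorem follows.

\subsection{Proof of Proposition~\ref{pro:sens}}

\paragraph{Comparison inequalities.}
Let $b_k=c_x(c_wL_\phi)^k$. Since $\phi(0)=0$, induction gives $\|H^k_v(B)\|\le b_k(B^k\one)_v$ for every nonnegative $B$. If $0\le B'\le B$ entrywise, then
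\[
\|H^k_v(B)-H^k_v(B')\|\le c_wL_\phi\sum_j\Big(B'_{vj}\|H_j^{k-1}(B)-H_j^{k-1}(B')\|+(B-B')_{vj}\|H_j^{k-1}(B)\|\Big).
\]
As $B'(B^{k-1}-B'^{\,k-1})+(B-B')B^{k-1}=B^k-B'^{\,k}$, a second induction gives
\begin{equation}\label{eq:cmp}
\|f_{w,v}(B)-f_{w,v}(B')\|\le b\,\big((B^K-B'^{\,K})\one\big)_v.
\end{equation}
Similarly, for fixed $B$, changing the features from $X$ to $X'$ changes $f_{w,v}(B)$ by at most
\begin{equation}\label{eq:feat}
\frac b{c_x}\sum_j(B^K)_{vj}\|X_j-X_j'\|.
\end{equation}

\paragraph{Definition of $\Lambda$.}
Write $B=B(\cG)$. A walk is a sequence $\gamma=(v_0,\ldots,v_K)$ with $\bar A_{v_{t-1}v_t}=1$ for all $t\in[K]$. Its weight is
\[
\wt(\gamma)=\prod_{t=1}^KB_{v_{t-1}v_t}=\prod_{t=0}^KD_{v_t}^{-\epsilon_t},\qquad\epsilon_0=\epsilon_K=\tfrac12,\quad\epsilon_t=1\text{ otherwise}.
\]
If $u\notin\gamma$, then $\gamma$ is also a walk in $\cG-u$, where its weight is $\wt^u(\gamma)\ge\wt(\gamma)$. Define
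\[
\Lambda(v,\cG)=\sum_{\gamma:\,v_0=v}\Big(K\,\wt(\gamma)+\sum_{u\notin\gamma}\big(\wt^u(\gamma)-\wt(\gamma)\big)\Big).
\]

\paragraph{Proof of Eq.~\eqref{eq:s1}.}
Let $B'$ be $B$ with row and column $u$ set to zero. It lies entrywise below both $B$ and $B(\cG-u)$, the latter padded with zeros. Two applications of Eq.~\eqref{eq:cmp} give
\[
\|f_{w,v}(\cG)-f_{w,v}(\cG-u)\|\le b\sum_{\gamma\ni u}\wt(\gamma)+b\sum_{\gamma\not\ni u}\big(\wt^u(\gamma)-\wt(\gamma)\big),
\]
where both sums run over walks from $v$. Each walk contains at most $K$ nodes other than $v$, so summing over $u\ne v$ proves the claim.

\paragraph{Proof of Eq.~\eqref{eq:s2}.}
The quantity $\Lambda(v,\cG)$ is a sum of nonnegative terms, each indexed by a walk $\gamma$ or by a pair $(\gamma,u)$. Each index involves at most $K+1$ nodes other than $v$. Both $\wt(\gamma)$ and
\[
\wt^u(\gamma)-\wt(\gamma)=\wt(\gamma)\Big(\prod_{t=0}^K\Big(\frac{D_{v_t}}{D_{v_t}-A_{v_tu}}\Big)^{\epsilon_t}-1\Big)
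\]
are nonincreasing functions of the degrees. Hence, when a node $u'$ is deleted, every term whose index does not involve $u'$ survives and does not decrease. It follows that $(\Lambda(v,\cG)-\Lambda(v,\cG-u'))_+$ is at most the sum of the terms involving $u'$. Summing over $u'\ne v$ proves the claim.

\paragraph{Proof of Eq.~\eqref{eq:s3}.}
Nodes with $D_v=0$ lie on no walk and contribute nothing, so we discard them. The vector $(\Lambda(v,\cG))_v$ equals $KB^K\one+E\one$, where
\[
E_{vj}=\sum_{\gamma:v\to j}\ \sum_{u\notin\gamma}\big(\wt^u(\gamma)-\wt(\gamma)\big).
\]
Since $\|B\|\le1$, it suffices to show that $\|E\|\le2K$.

Let $p(\gamma)=\prod_{t<K}D_{v_t}^{-1}$ be the probability of $\gamma$ under the simple random walk started at $v_0$. Let $p^u(\gamma)\ge p(\gamma)$ be the same probability in $\cG-u$, and put
\[
C_{vj}=\sum_{\gamma:v\to j}\ \sum_{u\notin\gamma}\big(p^u(\gamma)-p(\gamma)\big),\qquad\widetilde C_{vj}=\sqrt{D_v/D_j}\;C_{vj}.
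\]
If $\gamma$ goes from $v$ to $j$ and $\gamma^*$ is its reversal, then $\wt(\gamma)=\sqrt{p(\gamma)p(\gamma^*)}=\sqrt{D_v/D_j}\,p(\gamma)$. By the inequality of arithmetic and geometric means,
\[
\frac{\wt^u(\gamma)}{\wt(\gamma)}-1\le\frac12\Big(\frac{p^u(\gamma)}{p(\gamma)}-1\Big)+\frac12\Big(\frac{p^u(\gamma^*)}{p(\gamma^*)}-1\Big).
\]
Thus $0\le E\le(\widetilde C+\widetilde C^\top)/2$ entrywise, and so $\|E\|\le\|\widetilde C\|$.

We first bound the row sums of $C$. For $u\ne v$, the sum of $p^u(\gamma)-p(\gamma)$ over walks from $v$ that avoid $u$ is at most $1-\sum_{\gamma\not\ni u}p(\gamma)$. This is the probability that the random walk from $v$ visits $u$. The walk visits at most $K$ other nodes, so
\begin{equation}\label{eq:row}
\sum_jC_{vj}\le K.
\end{equation}
For the columns, reversibility gives
\[
D_vp(\gamma)=D_jp(\gamma^*),\qquad(D_v-A_{vu})p^u(\gamma)=(D_j-A_{ju})p^u(\gamma^*).
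\]
For $u\notin\gamma$ we have $D_v-A_{vu}\ge1$, so $\beta_{vu}=A_{vu}/(D_v-A_{vu})\le1$. Therefore
\[
\frac{D_v}{D_j}\big(p^u(\gamma)-p(\gamma)\big)\le(1+\beta_{vu})p^u(\gamma^*)-p(\gamma^*)\le2\big(p^u(\gamma^*)-p(\gamma^*)\big)+\beta_{vu}\,p(\gamma^*).
\]
One of the $D_v$ nodes adjacent to $v$ in $\bar A$ is $v_1\in\gamma$. So at most $D_v-1$ neighbors of $v$ lie outside $\gamma$, and $\sum_{u\notin\gamma}\beta_{vu}\le1$. Summing over $u$ and over all walks that end at $j$, and using Eq.~\eqref{eq:row}, we obtain
\[
\sum_vD_vC_{vj}\le(2K+1)D_j.
\]
For the positive vector $x=(\sqrt{D_v})_v$, these two bounds read $\widetilde Cx\le Kx$ and $\widetilde C^\top x\le(2K+1)x$. The Schur test gives $\|\widetilde C\|\le\sqrt{K(2K+1)}\le2K$, as required.

\subsection{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:lpm}}

For $z=(x,y,\xi)$ with $\xi\in\{0,1\}^n$, let $\cG_I+z$ be the subgraph induced by $I$ together with one extra node $*$. This node has feature $x$ and is adjacent to those $j\in I$ with $\xi_j=1$. Set
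\[
\ell_w(z,I)=\ell\big(f_{w,*}(\cG_I+z),y\big),\qquad s(z,I)=\frac{\Lambda(*,\cG_I+z)}{3K}.
\]
These functions have the measurability and masking properties required in Section~\ref{sec:abs}. For $i\in I$, the graph $\cG_{I\setminus i}+Z_i$ is the subgraph induced by $I$, rooted at $i$. Hence the two definitions of $\widehat R$ agree, and Eqs.~\eqref{eq:s1}--\eqref{eq:s3} give Eqs.~\eqref{eq:c1}--\eqref{eq:c3} with the stated $a$. Since $\cD\subseteq\cF_{[n]}$,
\[
R(w)=\E\Big[\int\ell_w(z,[n])\dif\nu(z)\,\Big|\,\cD\Big]\le R_\nu(w)+M\,\E[\TV(\nu,\bar\nu)\,|\,\cD].
\]
Theorem~\ref{thm:main} now follows from Theorem~\ref{thm:abs}.

For the corollary, let $\cF_I$ be generated by $\Theta_{[n]}$, $V_I$ and the edges within $I$. For $\theta\in[q]$, let $\nu^{(\theta)}$ be the law of the data and edges of a node with a fresh position $V\sim\mu_\theta$, joined to each $j\in[n]$ independently with probability $\kappa(V,V_j)$. Take $\nu_i=\nu^{(\Theta_i)}$. Condition (A) holds with $\nu^*=\sum_\theta\nu^{(\theta)}$, which has mass $q$.

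Let $i\notin I$. Given $\cF_I$, the position $V_i$ has law $\mu_{\Theta_i}$, and its edges to $I$ follow the rule just described. Thus $P_{i|I}=\nu_i^I$ and $\Delta=0$. Finally, $\Theta_{n+1}$ is independent of $(V_{[n]},A)$ given $\Theta_{[n]}$. So $\nu$ and $\bar\nu$ are mixtures of the same measures $\nu^{(\theta)}$, with weights $P_{\Theta_{n+1}|\Theta_{[n]}}$ and $\widehat\pi_n$. Their total variation is at most that of the weights, which proves the corollary.

\subsection{Proof of Proposition~\ref{pro:low}}

Let the labels be i.i.d.\ uniform on $[m]\times\{\pm1\}$, and let $X_i$ be the standard basis vector indexed by $Y_i$. Join two nodes exactly when their labels have the same first coordinate. The graph is a disjoint union of cliques, and $B(\cG)$ averages over each clique.

For $\sigma\in\{\pm1\}^m$, let $W_1$ be the permutation matrix that sends coordinate $(c,\pm1)$ to $(c,\pm\sigma_c)$, and let the other layers be identities. The prior is uniform over $\sigma$. With $\omega=\pi k/4$, take
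\[
\ell\big(\hat y,(c,\pm1)\big)=\frac M2\Big(1+\sin\big(\omega(\hat y_{(c,1)}-\hat y_{(c,-1)})\big)\Big).
\]
Its Lipschitz constant is $M\omega/\sqrt2\le kM=L$.

Let $n_c$ be the size of clique $c$, and let $\Sigma_c$ be the sum of the signs in its labels. The difference of outputs inside the sine is $\sigma_c\Sigma_c/n_c$ for an old node, and $\sigma_c(\Sigma_c\pm1)/(n_c+1)$ for a new node in that clique. Hence
\[
\cE(\sigma)=\frac M{2m}\sum_{c=1}^m\sigma_cg_c,\qquad g_c=\sin\frac{\omega\Sigma_c}{n_c+1}\cos\frac\omega{n_c+1}-\frac{n_c}k\sin\frac{\omega\Sigma_c}{n_c},
\]
where the last term is zero if $n_c=0$.

By Chebyshev's inequality, $|n_c-k|\le2\sqrt k$ with probability at least $3/4$. Condition on such a value of $n_c$, with $k>4$. Then
\[
\Big|g_c+\Big(1-\frac1{\sqrt2}\Big)\sin\frac{\omega\Sigma_c}{n_c}\Big|\le\frac{\omega|\Sigma_c|}{n_c(n_c+1)}+\Big|\frac\omega{n_c+1}-\frac\pi4\Big|+\Big|\frac{n_c}k-1\Big|.
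\]
Since $\E[|\Sigma_c|\mid n_c]\le\sqrt{n_c}$, the right-hand side has conditional mean $\mathcal O(k^{-1/2})$, with an absolute constant. Conditioning further on all signs but one, and using $|\sin(x+y)|+|\sin(x-y)|\ge|\sin2y|$, we get
\[
\E\Big[\Big|\sin\frac{\omega\Sigma_c}{n_c}\Big|\,\Big|\,n_c\Big]\ge\frac12\Big|\sin\frac{\pi k}{2n_c}\Big|=\frac12-\mathcal O(k^{-1/2}).
\]
Thus $\E|g_c|\ge\frac38(1-1/\sqrt2)-\mathcal O(k^{-1/2})\ge1/10$ once $k$ exceeds an absolute constant $k_0$. The average $\bar g=\frac1m\sum_c|g_c|$ lies in $[0,2]$, because $\sum_cn_c=km$. It follows that $\mathbb P(\bar g\ge1/20)\ge1/40$.

Let $\varepsilon=\sqrt{r/m}\le1$. Under $Q$, let the $\sigma_c$ be independent with means $\varepsilon\,\mathrm{sign}(g_c)$. Bounding the divergence of each coordinate by its $\chi^2$ divergence gives $\KL(Q\|P)\le m\varepsilon^2=r$. Moreover, $\E_Q\cE=M\varepsilon\bar g/2$ and $M\varepsilon=\sqrt{MLr/n}$. The proposition follows.

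\subsection{Proof of Proposition~\ref{pro:fresh}}

Consider the auxiliary network whose normalization uses $d_v=\max(D_v,D_0)$ in place of $D_v$. Outside an event of probability $p_0$, it agrees with the original network for all $w$. The expected empirical risks of the two networks therefore differ by at most $Mp_0$, and it suffices to treat the auxiliary one. Fix $w$, and let $F(\cG)$ be the sum of its losses over all nodes.

\paragraph{The effect of one node.}
Let $\cG'$ be $\cG$ with all edges at $u$ removed, and let $\deg(u)$ be their number. Let $B,B'$ be the auxiliary matrices of the two graphs and $d,d'$ their modified degrees. We have $B\sqrt d\le\sqrt d$ and $\one\le\sqrt{d/D_0}$ entrywise. Hence $B^t\one\le\sqrt{d/D_0}$ for all $t\ge0$, and likewise for $B'$.

Switch the layers from $B'$ to $B$ one at a time, starting with the last. This gives
\[
|F(\cG)-F(\cG')|\le Lb\sum_{t=1}^K\one^\top B^{K-t}\,|B-B'|\,B'^{\,t-1}\one\le\frac{KLb}{D_0}\sum_{v,j}\sqrt{d_vd_j'}\,|B_{vj}-B'_{vj}|,
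\]
where $|B-B'|$ is taken entrywise. Each of the $2\deg(u)$ removed entries contributes at most $1$ to the last sum. Each nonzero entry of $B'$ contributes
\[
\sqrt{d_v/d_v'}-\sqrt{d_j'/d_j}\le\frac{d_v-d_v'}{2d_v'}+\frac{d_j-d_j'}{2d_j'}.
\]
Row $v$ of $B'$ has at most $d_v'$ nonzero entries, so these contributions total at most $\sum_v(d_v-d_v')\le2\deg(u)$. As $u$ is isolated in $\cG'$, we conclude that
\begin{equation}\label{eq:addone}
|F(\cG)-F(\cG-u)|\le M+4KLb\deg(u)/D_0.
\end{equation}

\paragraph{Concentration.}
We use the standard vertex exposure martingale. Let $\cF_m$ be generated by $V_{[m]}$ and the edges within $[m]$, and let $\zeta_m=\E[F(\cG)|\cF_m]-\E[F(\cG)|\cF_{m-1}]$. The variable $F(\cG-m)$ has the same conditional mean under both $\sigma$-fields, so it may be subtracted from $F(\cG)$ in this definition.

Let $N_m$ be the number of neighbors of $m$ in $[m-1]$. Given $\cF_{m-1}$, it is stochastically dominated by a binomial variable with parameters $n$ and $\bar d/n$. Therefore
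\[
\E[e^{N_m/\bar d}\mid\cF_{m-1}]\le\exp\{\bar d(e^{1/\bar d}-1)\}\le e^2.
\]
Also, $\E[\deg(m)|\cF_m]\le N_m+\bar d$ and $\E[\deg(m)|\cF_{m-1}]\le\bar d$. With $\rho=M+4KLb\,\bar d/D_0$, Eq.~\eqref{eq:addone} gives $|\zeta_m|/\rho\le3+N_m/\bar d$. For $|\lambda|\le1$ we have $e^{\lambda x}\le1+\lambda x+\lambda^2e^{|x|}$, and so
\[
\E\exp\{\lambda(F-\E F)/\rho\}\le\exp\{e^5n\lambda^2\}.
\]
Apply Eq.~\eqref{eq:dv} with $\lambda=\pm\sqrt{k/n}$ and failure probability $2^{-k-1}\delta$ for each sign and each $k\in[n]$. Choosing $k=\lceil\KL(Q\|P)+\log(2/\delta)\rceil$ gives
\[
|\E_Q[F-\E F]|/n\le(2+e^5)\rho\sqrt{k/n}.
\]
This is trivial for $k>n$, since $\rho\ge M$. As $k\le3(\KL(Q\|P)+\log(2/\delta))$, the bound follows.

For the last assertion, $\deg(v)$ is binomial given $V_v$, with mean at least $c\bar d/2$. By the Chernoff bound, $\mathbb P(\deg(v)<c\bar d/4)\le e^{-c\bar d/16}\le n^{-2}$. A union bound gives $p_0\le1/n$.

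\subsection{Proof of Theorem~\ref{thm:frozen}}

Let $\ell_i(S)$ be the loss at node $i$ of the fixed graph. Let $S^{i\leftarrow z}$ be $S_{[n]}$ with $S_i$ replaced by $z$, and let $\nu=P_{S_{n+1}|S_{[n]}}$. By independence, replacing the law of $A_{n+1}$ with $Q_{\rm tw}$ changes the risk by at most $MT_3$. Setting row and column $i$ of $B^{(i)}$ to zero leaves a copy of $B$ in which node $n+1$ takes the place of node $i$. Hence Eq.~\eqref{eq:cmp} gives
\begin{equation}\label{eq:red}
R(w)\le\frac1n\sum_{i=1}^n\int\ell_i(S^{i\leftarrow z})\dif\nu(z)+MT_3+Lb\,\tau_K.
\end{equation}

\paragraph{Proof of Eq.~\eqref{eq:fa}.}
We follow the strategy of \citet{Tang2025}, but use one concentration step instead of two, and measure the influences in the Euclidean norm. Define
\[
\Psi=\frac1n\sum_{j=1}^n\Big(\int\ell_j(S^{j\leftarrow z})\dif P_{S_j|S_{[j-1]}}(z)-\ell_j(S)\Big).
\]
By Eq.~\eqref{eq:red}, $\cE\le\Psi+M(T_1+T_3)+Lb\,\tau_K$. Given $S_{[j-1]}$, the conditional means of the two parts of the $j$-th summand are integrals of the same function against the two laws in the definition of $T_2$. So $\E\Psi\le MT_2$ for every $w$.

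Now change $S_i$ alone. The summand $j=i$ changes by at most $M$. By Eq.~\eqref{eq:feat}, any other summand changes by at most $4Lb(B^K)_{ji}+M\widetilde\Gamma_{ij}$. Thus $\Psi$ changes by at most
\[
c_i=\frac{M+M\|\widetilde{\bm\Gamma}\|_\infty+4Lb(B^K\one)_i}{n}.
\]
Since $\|B^K\one\|\le\sqrt n$, we have $\sqrt n\|\bm c\|\le M+M\|\widetilde{\bm\Gamma}\|_\infty+4Lb$.

For a function with bounded differences $\bm c$, the inequality of \citet[Theorems~4.1 and~4.2]{Kontorovich2017} gives $\E e^{\lambda(\Psi-\E\Psi)}\le\exp(\lambda^2\|\bm\Gamma\bm c\|^2/8)$ for all real $\lambda$. A centered sub-Gaussian variable $\zeta$ with variance proxy $\sigma^2$ satisfies $\E e^{\theta\zeta^2/(2\sigma^2)}\le(1-\theta)^{-1/2}$ for $\theta\in[0,1)$ \citep[Theorem~2.6]{Wainwright2019}. Taking $\theta=1-1/(2n)$, we get
\[
\E\exp\Big\{\frac{(2n-1)(\Psi-\E\Psi)^2}{n\|\bm\Gamma\bm c\|^2}\Big\}\le\sqrt{2n}.
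\]
Eq.~\eqref{eq:dv}, Jensen's inequality and $\|\bm\Gamma\bm c\|\le\|\bm\Gamma\|\|\bm c\|$ now give Eq.~\eqref{eq:fa}.

\paragraph{Proof of Eq.~\eqref{eq:fb}.}
We apply Theorem~\ref{thm:abs} with $Z_i=(i,S_i)$, identity masks, $\cF_I=\sigma(S_I)$, and $\nu_i$ the law of $(i,z)$ for $z\sim\nu$. Let $\ell_w((i,z),I)$ be the loss at node $i$ when that node carries $z$, the nodes of $I\setminus i$ keep their features, and all other features are zero. Let $s((i,z),I)=\sum_{j\in I\setminus i}(B^K)_{ij}$.

Eq.~\eqref{eq:c1} holds with $a_0$ by Eq.~\eqref{eq:feat}. The left-hand side of Eq.~\eqref{eq:c2} equals $s$. Eq.~\eqref{eq:c3} follows from $\|B^K\one_I\|^2\le|I|$, where $\one_I$ is the indicator vector of $I$. Condition (B) holds, so $q=1$ is admissible. Finally, $R_\nu$ is the first term on the right of Eq.~\eqref{eq:red}, and $\Delta=\Delta_S$. This proves Eq.~\eqref{eq:fb}.

\paragraph{Proof of Eq.~\eqref{eq:tau}.}
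The $i$-th summand of $\tau_K$ is the total weight of the $K$-step walks in $B^{(i)}$ that start at $n+1$ and visit $i$. It is zero for $K=1$, and it equals $\beta_i^2=\sum_{j\ne i}B_{ij}^2$ for $K=2$.

For general $K$, identify $n+1$ with $i$. Each such walk then becomes a walk of the same weight in $B$ that starts at $i$ and re-enters $i$ from another node at some time $t\in\{2,\ldots,K\}$. A walk in $B$ has at most $K/2$ such re-entries, and hence at most $2^{K/2}$ preimages. By the Cauchy--Schwarz inequality and $\|B\|\le1$, the walks that re-enter at time $t$ have total weight
\[
\sum_{j\ne i}(B^{t-1})_{ij}B_{ji}\,(B^{K-t}\one)_i\le\beta_i\,(B^{K-t}\one)_i.
\]
The average of the right-hand side over $i$ is at most $\sqrt{\tau_2}$, again by the Cauchy--Schwarz inequality. Summing over $t$ completes the proof.

\end{document}
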